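\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Asymptotically Optimal Control of Fleets of\\ Nonlinear Agents with Processing Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dynamically decoupled agents that share measurements over a transitively closed directed graph with a fixed delay. Time is discrete, and the cost is a sum of local costs plus the squared norm of the agents' summed output. The agents may be nonlinear, non-Gaussian, partially observed, and input-constrained. For a finite horizon, and assuming only a moment condition, we bound the optimal cost from below by solving one single-agent problem per node. The bound is attained for linear agents with a quadratic cost, whatever the noise distribution. For general agents it is attained to leading order when each node is a fleet of $n$ independent copies, provided the mean output can be balanced. For bounded agents with finite-dimensional outputs, the gap per agent is $O(\sqrt{\log n/n})$, and this rate cannot be improved in general. In the asymptotically optimal controller, almost every agent ignores the network, makes its own output predictable, and announces its forecast. A vanishing fraction of the agents cancels what was announced. We also determine the limiting long-run average cost for bounded agents that can be balanced and reset.
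\end{abstract}

\section{Introduction}\label{sec:intro}

A fleet of batteries, water heaters, or vehicle chargers may be asked to make its total power follow a schedule. The devices evolve independently and can exchange messages, but the messages take time to process. For linear dynamics, Gaussian noise, and a quadratic cost (LQG), Kashyap and Lessard~\cite{KL} found the optimal controller for problems of this kind. They suggested that its observer--regulator architecture could inspire heuristics for nonlinear or non-Gaussian agents. Real devices switch, saturate, and receive jobs at random, so one would like to know what the right architecture for such agents is, and what the delay costs them. This article answers both questions for large fleets.

We describe Agent $i$ by its input--output maps over the times $t=1,\dots,T$:
\begin{equation}\label{agent}
y_i(t)=h_{i,t}\bigl(w_i,u_i(1{:}t-1)\bigr),\qquad
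z_i=z_i\bigl(w_i,u_i(1{:}T)\bigr),\qquad
c_i=c_i\bigl(w_i,u_i(1{:}T)\bigr)\ge 0 .
\end{equation}
Here $w_i$ collects the agent's initial state and all of its noise, $u_i$ is the input, $y_i$ is the measurement, and $c_i$ is a local cost. The vector $z_i$ is the agent's contribution to the whole trajectory of the regulated output, net of its share of any reference signal. The $w_i$ are independent. As in~\cite{KL}, an agent sees its own measurements at once and those of its ancestors in a directed graph after a delay $\tau$:
\begin{equation}\label{Kform}
u_i(t)=\K_{i,t}\Bigl(y_i(1{:}t),\ \bigl(y_j(1{:}t-\tau)\bigr)_{j\to i}\Bigr),
\end{equation}
where $j\to i$ means that $j\neq i$ and a directed path leads from $j$ to $i$. The objective is
\begin{equation}\label{cost}
J(\K)=\sum_i\E c_i+\E\norm{z}^2,\qquad z=\sum_i z_i .
\end{equation}
The LQG solution relies on superposition: the response to each agent's noise is designed separately. For the agents~\eqref{agent}, superposition fails, the problem is not convex, and inputs affect the quality of the measurements.

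\textbf{Main contribution.} We show that the problem nevertheless separates into single-agent problems when the fleets are large. The rest of the network enters the problem of Agent $i$ only through a price and a nested family of linear subspaces. These subspaces contain the output changes that its descendants can still produce by the time a message reaches them. Under a moment condition (Assumption~\ref{ass:moments}), we prove the following.
\begin{enumerate}[(i)]
\item The single-agent problems give a lower bound on~\eqref{cost} for every network and every controller (Theorem~\ref{thm:lower}). The bound is attained for linear agents with a quadratic cost and arbitrary noise (Theorem~\ref{thm:linear}).
\item If each node is replaced by $n$ independent copies and the mean output can be balanced (Assumption~\ref{ass:balance}), the bound gives the exact limit of the optimal cost per agent, for arbitrary dynamics and sensors (Theorem~\ref{thm:main}). An explicit controller approaches this limit, even if messages are lost independently with any fixed probability below one (Theorem~\ref{thm:agent}).
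\item If in addition the agents are bounded and the output is finite-dimensional, the gap in total cost is $O(\sqrt{n\log n})$. This order is attained in an example (Proposition~\ref{prop:sharp}).
\item The same single-agent problems determine the limiting long-run average cost of bounded, time-invariant agents that can be balanced and reset (Theorem~\ref{thm:average}).
\end{enumerate}
The answer is simplest when the descendants can move the output in every direction as soon as a message arrives. Each agent should then minimize
\begin{equation}\label{predictable}
\E c_i+2\ip{\lambda}{\E z_i}+\sum_{t}\E\bigl|z_i(t)-\E[z_i(t)\mid y_i(1{:}t-\tau)]\bigr|^2 ,
\end{equation}
where $\lambda$ is the price. An agent pays for the part of its output that it could not have predicted $\tau$ steps earlier. All of its other fluctuations are free.

Section~\ref{sec:prelim} states the problem and defines the single-agent problems. Section~\ref{sec:optimal} contains the optimality results, and Section~\ref{sec:agent} describes the controller run by each agent. Section~\ref{sec:cost} decomposes the cost of an arbitrary controller and works out two examples. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

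\subsection{Literature review}

Explicit optimal controllers for decoupled LQG agents were obtained without delays in~\cite{KimLall,KL19} and with processing delays in~\cite{KL}. Graphs with both sparsity and delays were treated under state feedback in~\cite{LampLess}. These solutions split the problem according to the source of the noise, and our Theorem~\ref{thm:linear} uses the same splitting. Afshari and Mahajan~\cite{AM} removed the Gaussian assumption for linear systems with one major and several minor agents, using conditional independence and a completion of squares.

For nonlinear systems, delayed sharing goes back to Witsenhausen~\cite{Wits}. It admits a dynamic program over the agents' common information~\cite{NMT}, whose state is a joint distribution of the plant state and all private data. Decoupled dynamics simplify such programs through conditional independence~\cite{Mahajan}, and so does symmetry~\cite{AraMah}. The resulting programs still involve the whole population. Like these works, we use the classical fact that a Bayesian filter does not depend on the policy.

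Large populations are usually studied in the mean-field scaling, which corresponds to the penalty $\norm{z}^2/n$ in~\eqref{cost}. Fluctuations then contribute only $O(1)$ to a total cost of order $n$. Policies that never communicate are asymptotically optimal~\cite{Seguret,HuangYang,JL}, so the delay plays no role in the limit. In~\eqref{cost} the weight on $\norm z^2$ stays fixed as agents are added, and the graph and the delay affect the leading term. Pricing the mean output and convexifying by splitting a population are standard ideas~\cite{AE,Whittle,Seguret}, and we use both.

The closest work in our scaling is that of Nakahira, Ferragut, and Wierman~\cite{NFW}. They find deadline schedulers that minimize the variance of the total load when each job uses only its own information. This is analogous to~\eqref{predictable} with $\tau\ge T$. Martingale forecast revisions are a standard tool in production planning~\cite{GKH}, and the size of our reserve echoes square-root staffing~\cite{HW}. To our knowledge, neither the lower bound for communicating nonlinear agents nor its asymptotic tightness has appeared before.

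\section{Preliminaries}\label{sec:prelim}

\paragraph{Signals.} We write $[N]=\{1,\dots,N\}$ and $y(1{:}t)=(y(1),\dots,y(t))$, which is empty for $t\le0$. Noises, inputs, and measurements take values in nonempty standard Borel spaces, which may depend on the agent and the time. All maps are Borel. The outputs $z_i$ lie in a real separable Hilbert space $\Z$. Typical choices are $\Z=(\R^q)^T$ and, for a continuous-time plant under sampled-data control, an $L^2$ space. For a random vector $x$, we write $\norm{x}_2^2=\E\norm x^2$ and $\Var x=\norm{x-\E x}_2^2$. Statements about conditional expectations hold almost surely.

\paragraph{Graphs.} The nodes are $i\in[N]$. Following~\cite{KL}, the set $\underline i$ consists of $i$ and all $j$ with $i\to j$. Cycles are allowed. The delay is an integer $\tau\ge0$.

\subsection{Problem statement}

\begin{assumption}[\textbf{Moments}]\label{ass:moments}
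There are finite nonnegative functions $\psi_i$ and $\beta_{i,t}$ with $\E\psi_i(w_i)<\infty$ such that
\[
\norm{z_i(w,u)}^2+c_i(w,u)\le\psi_i(w)+\sum_{t=1}^T\beta_{i,t}(u(t))\qquad\text{for all $w,u$.}
\]
\end{assumption}

We fix such functions and call a controller \emph{admissible} if $\E\beta_{i,t}(u_i(t))<\infty$ for all $i,t$. The agents are \emph{bounded} if $\psi_i$ is constant and $\beta_{i,t}=0$. We seek the infimum of~\eqref{cost} over admissible controllers of the form~\eqref{Kform}. Randomization that is independent of the noise does not lower this infimum, since some value of the random seed does at least as well as the average.

A \emph{local policy} $\pi$ of Agent $i$ is an admissible rule $u_i(t)=\pi_t(y_i(1{:}t))$. We write $z_i^\pi$ and $c_i^\pi$ for the resulting output and cost, and set $\mu_i(\pi)=\E z_i^\pi$. Two local policies \emph{agree before $r$} if $\pi_t=\pi'_t$ for all $t<r$.

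\subsection{Delay}

The delay enters our solution only through the following subspaces.

\begin{defn}[\textbf{Authority}]
The \emph{authority} of Agent $j$ at time $r\ge1$ is
\[
V_j(r)=\overline{\operatorname{span}}\,\bigl\{\mu_j(\pi)-\mu_j(\pi'):\ \pi,\pi'\text{ agree before }r\bigr\}\subseteq\Z .
\]
The authority \emph{available} to Agent $i$ at time $s$ is
\[
W_i(s)=\overline{\textstyle\sum_{j\in\underline i}V_j(s+\tau)} .
\]
We let $P_{i,s}$ be the orthogonal projection onto $W_i(s)^\perp$.
\end{defn}

Both families shrink with time, and $V_j(r)=\{0\}$ for $r>T$. The subspace $V_j(r)$ records the directions in which Agent $j$ can still move its mean output. It ignores how far the output can be moved and what this costs.

\subsection{Single-agent problems}

It is convenient to add a fictitious last measurement $y_i(T+1)=w_i$. Under a local policy $\pi$, define the \emph{forecast} and the \emph{forecast revision}
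\[
\hat z_i(s)=\E[z_i^\pi\mid y_i(1{:}s)],\qquad D_i(s)=\hat z_i(s)-\hat z_i(s-1).
\]
Then $z_i^\pi=\mu_i(\pi)+\sum_{s=1}^{T+1}D_i(s)$. For a price $\lambda\in\Z$, let
\begin{align}
f_i(\pi)&=\E c_i^\pi+\sum_{s=1}^{T+1}\norm{P_{i,s}D_i(s)}_2^2,\label{fi}\\
\gamma_i(\lambda)&=\inf_\pi\ \bigl\{f_i(\pi)+2\ip{\lambda}{\mu_i(\pi)}\bigr\},\qquad
\gamma(\lambda)=\sum_{i=1}^N\gamma_i(\lambda).\label{gammai}
\end{align}
These problems take the place of the Riccati equations in~\cite{KL}. Each is an ordinary stochastic control problem with one decision maker, as the next lemma shows.

\begin{lem}\label{lem:announce}
For every local policy $\pi$,
\[
f_i(\pi)=\min_{g}\ \E\Bigl[c_i^\pi+\Bigl\lVert z_i^\pi-\sum_{s=0}^Tg_s\Bigr\rVert^2\Bigr].
\]
The minimum is over constants $g_0\in\Z$ and, for $s\in[T]$, square-integrable functions $g_s$ of $y_i(1{:}s)$ with values in $W_i(s)$.
\end{lem}
\begin{proof}
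The $s$th martingale difference of $z_i^\pi-\sum_r g_r$ involves $g_r$ only for $r\ge s$, so it lies in $D_i(s)+W_i(s)$. Its norm is therefore at least $\norm{P_{i,s}D_i(s)}$. Martingale differences are orthogonal, which gives one inequality. Equality holds for $g_0=\mu_i(\pi)$ and $g_s=(I-P_{i,s})D_i(s)$.
\end{proof}

Thus $\gamma_i(\lambda)$ is the value of a partially observed control problem with $g_s$ as an extra input. The agent announces a plan $g_0$, amends it by $g_s$ while others can still react, and pays for its final deviation from the plan.

\begin{rem}\label{rem:full}
Suppose $\Z=(\R^q)^T$ and $W_i(s)$ consists of all sequences that vanish before time $s+\tau$. Then $P_{i,s}$ keeps coordinate $t$ exactly when $s>t-\tau$. Summing over $s$ turns the objective in~\eqref{gammai} into~\eqref{predictable}.
\end{rem}

\section{Optimal controller}\label{sec:optimal}

We begin with a bound that holds for every controller, and then give two settings in which it is tight.

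\subsection{Lower bound for all controllers}

\begin{thm}\label{thm:lower}
Suppose Assumption~\ref{ass:moments} holds. Every admissible controller of the form~\eqref{Kform} satisfies
\[
J(\K)\ \ge\ \gamma(\lambda)-\norm\lambda^2\qquad\text{for all }\lambda\in\Z .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The controller may react nonlinearly to messages, and these reactions may travel around cycles and return. The theorem says that none of this can cancel the components $P_{i,s}D_i(s)$.

\subsection{Linear agents}

Call the agents \emph{linear} if inputs and measurements range over Euclidean spaces and
\begin{equation}\label{linear}
y_i(t)=\xi_i(t)+\sum_{r<t}G_i(t,r)u_i(r),\qquad z_i=\zeta_i+\sum_tB_i(t)u_i(t),\qquad c_i=0 .
\end{equation}
Here $G_i(t,r)$ and $B_i(t)$ are linear maps, and $\xi_i,\zeta_i$ are arbitrary functions of $w_i$ with $\norm{\zeta_i}_2<\infty$. The admissible inputs are the square-integrable ones. Quadratic state and input penalties are included as coordinates of $z$. In this case $V_j(r)=\sum_{t\ge r}\operatorname{range}B_j(t)$.

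Put $\xi_i(T+1)=w_i$ and define the open-loop revisions
\[
\Delta_i(s)=\E[\zeta_i\mid\xi_i(1{:}s)]-\E[\zeta_i\mid\xi_i(1{:}s-1)].
\]
Let $\lambda_\star$ be the projection of $\sum_i\E\zeta_i$ onto $(\sum_jV_j(1))^\perp$.

\begin{thm}\label{thm:linear}
For the linear agents~\eqref{linear}, the optimal cost is
\begin{equation}\label{lincost}
\gamma(\lambda_\star)-\norm{\lambda_\star}^2=\norm{\lambda_\star}^2+\sum_{i=1}^N\sum_{s=1}^{T+1}\E\dist^2\bigl(\Delta_i(s),\,V_i(s)+W_i(s)\bigr).
\end{equation}
It is attained by a controller of the form
\begin{equation}\label{linK}
u_j(t)=\bar u_j(t)+\sum_{s\le t}F^{j,s}_{j,t}\Delta_j(s)+\sum_{i\to j}\ \sum_{s\le t-\tau}F^{i,s}_{j,t}\Delta_i(s),
\end{equation}
where $\bar u$ is deterministic and the linear maps $F^{i,s}_{j,t}$ do not depend on the noise distribution.
\end{thm}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

This is a discrete-time, finite-horizon counterpart of the result in~\cite{KL}. For non-Gaussian noise, the observer--regulator architecture remains exactly optimal once each Kalman filter is replaced by a Bayesian filter.

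\subsection{Nonlinear agents}

The \emph{$n$-fold network} replaces each node by a fleet of $n$ independent copies of its agent. A copy of $i$ is heard, with delay $\tau$, by every other agent that is a copy of some $j\in\underline i$. We write $J_n$ for the infimum of~\eqref{cost} over admissible controllers for these $nN$ agents. Random physical parameters can be included in $w_i$, so the copies need only be alike in distribution.

A \emph{profile} $\pi=(\pi^1,\dots,\pi^N)$ assigns a local policy to each node. We set $\mu(\pi)=\sum_i\mu_i(\pi^i)$ and $f(\pi)=\sum_if_i(\pi^i)$. A \emph{mixture} $\theta$ is a finitely supported probability distribution on profiles, and $\mu(\theta)$ and $f(\theta)$ denote the corresponding averages. Let $M\subseteq\Z$ be the convex set of all $\mu(\theta)$.

\begin{assumption}[\textbf{Balance}]\label{ass:balance}
At least one of the following holds.
\begin{enumerate}[B1.]
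\item $\Z$ is finite-dimensional and $0$ lies in the relative interior of $M$.
\item For every profile $\pi$ there is a profile $\pi'$ with $\mu(\pi')=-\mu(\pi)$ and $f(\pi')=f(\pi)$.
\end{enumerate}
\end{assumption}

Condition B1 says that the fleets can follow the reference on average, with some slack. Condition B2 holds for agents that are symmetric under a change of sign, and it allows any $\Z$. Our main result is the following.

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{ass:moments} and~\ref{ass:balance} hold. Then $\gamma$ attains its maximum at some $\lambda_\star\in\Z$, and
\begin{equation}\label{limit}
\lim_{n\to\infty}\frac{J_n}{n}\ =\ \gamma_\star\ :=\ \max_{\lambda\in\Z}\sum_{i=1}^N\gamma_i(\lambda)\ =\ \inf\bigl\{f(\theta):\mu(\theta)=0\bigr\}.
\end{equation}
Moreover, $J_n\ge n\gamma_\star-\norm{\lambda_\star}^2$ for every $n$. If the agents are bounded and $\Z$ is finite-dimensional, there is a constant $C$ such that
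\[
J_n\le n\gamma_\star+C\sqrt{n\log n}\qquad\text{for all }n\ge2 .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The constant $C$ depends on the agents, the graph, the delay, and the horizon. The optimization problems in~\eqref{limit} do not involve $n$.

\subsection{Infinite horizon}

Now let time run over $t=1,2,\dots$ and let the agents be time-invariant. That is, $y_i(t)$ is a fixed function of $(x_i(t),w_i(t))$, while the next state $x_i(t+1)$, the output $z_i(t)\in\R^q$, and the cost $c_i(t)\ge0$ are fixed functions of $(x_i(t),u_i(t),w_i(t))$. The $w_i(t)$ are i.i.d.\ and independent of $x_i(1)$, whose law is $\nu_i$. For the $n$-fold network, let
\[
\bar J_n=\inf_\K\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\E\Bigl[\sum_a c_a(t)+\Bigl|\sum_a z_a(t)\Bigr|^2\Bigr],
\]
where $a$ runs over all agents and $\K$ over possibly randomized controllers~\eqref{Kform}.

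We say the agents \emph{can be reset} if, for some $R$, each has an $R$-step local policy that takes every initial state to a state with law $\nu_i$. Flushing a queue and replacing a machine are examples. A \emph{$T$-episode} consists of $T$ freely controlled steps followed by a reset. It is an instance of~\eqref{agent} with $\Z=(\R^q)^{T+R}$, and we mark its data by a subscript $T$. Let $A_T:\Z\to\R^q$ sum a sequence over time, and define
\[
\bar\gamma_T=\frac1{T+R}\,\inf\bigl\{f_T(\theta):A_T\mu_T(\theta)=0\bigr\}.
\]

\begin{thm}\label{thm:average}
Suppose the agents are time-invariant, can be reset, and have bounded $z_i(t)$ and $c_i(t)$. Suppose also that $0$ lies in the interior of $A_{T_0}M_{T_0}\subseteq\R^q$ for some $T_0$. Then both of the following limits exist, and
\[
\lim_{n\to\infty}\frac{\bar J_n}{n}=\lim_{T\to\infty}\bar\gamma_T .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:average}.
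\end{proof}

\section{Agent-level controllers}\label{sec:agent}

One construction gives the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:average}. Let $A$ be a bounded linear map from $\Z$ to a Hilbert space such that
\begin{equation}\label{reversible}
\text{for every $x\in AM$ there is $\varepsilon>0$ with $-\varepsilon x\in AM$.}
\end{equation}
We use $A=I$ for the finite horizon and $A=A_T$ for the infinite horizon. Fix a mixture $\theta$ with $A\mu(\theta)=0$. We allow each message to reach each recipient only with a known probability $p\in(0,1]$, independently of everything else and without acknowledgment.

\paragraph{Levers.} A \emph{lever} $\ell$ consists of a node $j_\ell$, a time $r_\ell$ with $\tau<r_\ell\le T$, and two local policies $\pi_\ell^\pm$ of that node that agree before $r_\ell$. Its direction is $d_\ell=\mu_{j_\ell}(\pi^+_\ell)-\mu_{j_\ell}(\pi^-_\ell)$. Choose finitely many levers $\ell\in[L]$ and let
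\[
\Lambda(i,s)=\{\ell:\ j_\ell\in\underline i,\ r_\ell=s+\tau\}.
\]
Let $\tilde P_{i,s}$ project onto the orthogonal complement of $\{d_\ell:\ell\in\Lambda(i,s)\}$. Fix bounded linear functionals $\alpha_{i,\ell}$ such that
\begin{equation}\label{alpha}
x+\sum_{\ell\in\Lambda(i,s)}\alpha_{i,\ell}(x)\,d_\ell=\tilde P_{i,s}\,x\qquad\text{for all }x\in\Z .
\end{equation}

\paragraph{Roles.} Group the agents into $n$ \emph{teams}, each containing one copy of every node, and fix an integer $k\ge 1$. Assign $2k$ teams to each lever. These $\rho=2Lk$ teams form the \emph{reserve}. In a team assigned to $\ell$, the copy of $j_\ell$ is a \emph{listener}, and the other members apply fixed inputs. Let $\theta_{\rm res}$ be the uniform mixture of the $2L$ profiles in which the listener uses $\pi^+_\ell$ or $\pi^-_\ell$. By~\eqref{reversible}, there are a mixture $\theta'$ and $\varepsilon>0$ with $A\mu(\theta')=-\varepsilon A\mu(\theta_{\rm res})$.

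Distribute the other $n-\rho$ teams among profiles according to the weights
\begin{equation}\label{weights}
(n-\rho-\rho/\varepsilon)\,\theta+(\rho/\varepsilon)\,\theta' ,
\end{equation}
which are nonnegative when $k/n$ is small. (If $L=0$, the weights are $n\theta$.) Each profile receives the integer part of its weight, and the agents in these teams are called \emph{regular}. Each leftover team independently draws a profile, with probabilities proportional to the fractional parts, and does not communicate.

\paragraph{Regular agents.} A regular copy $a$ of node $i$ follows its local policy. At time $s$ it computes its forecast revision $D_a(s)$. For each $\ell\in\Lambda(i,s)$, it sends the number
\[
v_{a,\ell}=\alpha_{i,\ell}(D_a(s))
\]
to the listeners of $\ell$. We set $v_{a,\ell}=0$ if $j_\ell\notin\underline i$.

\paragraph{Listeners.} A listener $b$ of lever $\ell$ follows the common part of $\pi_\ell^\pm$ before time $r_\ell$. At that time it forms $S_b=p^{-1}\sum_a\chi_{ab}v_{a,\ell}$, where $\chi_{ab}\in\{0,1\}$ indicates whether the message from $a$ was delivered. It continues with $\pi^+_\ell$ with probability
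\begin{equation}\label{coin}
\frac12+\frac{\sat(S_b)-\E\sat(S_b)}{2k},
\end{equation}
and with $\pi_\ell^-$ otherwise. Here $\sat$ clips its argument to $[-k/2,k/2]$, and the listeners randomize independently.

\begin{thm}\label{thm:agent}
Suppose Assumption~\ref{ass:moments} and~\eqref{reversible} hold. Fix $p\in(0,1]$ and a mixture $\theta$ with $A\mu(\theta)=0$. The controller above satisfies $A\,\E z=0$, and its parameters can be chosen as follows.
\begin{enumerate}[(i)]
\item For each $\delta>0$ there are levers such that, with $k=\lceil n^{3/4}\rceil$ and all large $n$,
\[
\sum_{\text{all agents }a}\E c_a+\Var z\ \le\ nf(\theta)+n\delta .
\]
\item Suppose the agents are bounded, $\Z$ is finite-dimensional, and $\theta$ is supported on at most $\dim\Z+2$ profiles. Then we may take $k=O(\sqrt{n\log n})$ and replace $n\delta$ by $C\sqrt{n\log n}$ for $n\ge n_0$. The constants $C$ and $n_0$ do not depend on $\theta$.
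\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:agent}.
\end{proof}

\subsection{Interpretation of the controller}

As in~\cite{KL}, an agent runs a local observer and sends corrections to its descendants, who only add up what they receive. The difference lies in how a correction is carried out. One nonlinear agent cannot superpose corrections. A group of them can, because its mean output is linear in the number of members that take each branch of a lever. The corrections add up to order $\sqrt n$, so a reserve of size $o(n)$ suffices and its cost is negligible. This is why only the span of the possible responses appears in~\eqref{limit}.

The local policy, on the other hand, must be designed together with the observer. The last term of~\eqref{fi} rewards inputs that make the output easier to forecast.

\begin{rem}
Few links are needed. In case (ii) with $A=I$, the controller has $\E z=0$, so the costs of disconnected groups add. If $m\ge n_0$ divides $n$, then groups of $m$ teams with no links between them achieve a cost per team of $\gamma_\star+O(\sqrt{\log m/m})$, uniformly in $n$.
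\end{rem}

\begin{rem}
The reserve cannot be much smaller. Suppose the agents are bounded, $J=O(n)$, and only $o(\sqrt n)$ agents use messages. Switching these agents to fixed inputs changes $z$ by $o(\sqrt n)$ and $J$ by $o(n)$. Such a controller is asymptotically no better than one without communication.
\end{rem}

\section{Characterizing the cost}\label{sec:cost}

Theorem~\ref{thm:lower} comes from an identity. Fix a deterministic admissible controller and freeze the noises $w_{-i}=(w_j)_{j\ne i}$. Agent $i$ can then simulate the rest of the network from its own measurements, so it follows a local policy $\pi^i$ that depends on $w_{-i}$. Let $e_i(s)=P_{i,s}D_i(s)$, with $D_i(s)$ computed under this induced policy.

\begin{thm}\label{thm:identity}
Suppose Assumption~\ref{ass:moments} holds and $\gamma(\lambda)>-\infty$. Every deterministic admissible controller satisfies
\[
J(\K)=\gamma(\lambda)-\norm\lambda^2+J_{\rm loc}+J_{\rm mean}+J_{\rm net},
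\]
where the last three terms are nonnegative and are given by
\begin{gather*}
J_{\rm loc}=\sum_i\E\bigl[f_i(\pi^i)+2\ip\lambda{\mu_i(\pi^i)}-\gamma_i(\lambda)\bigr],\\
J_{\rm mean}=\norm{\E z-\lambda}^2,\qquad
J_{\rm net}=\Var\Bigl(z-\sum_{i,s}e_i(s)\Bigr).
\end{gather*}
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Apply this to the $n$-fold network in Theorem~\ref{thm:main}, with $\lambda=\lambda_\star$. A sequence of controllers has cost $J_n+o(n)$ if and only if all three terms are $o(n)$. So in \emph{every} asymptotically optimal design, the agents nearly solve~\eqref{gammai} on average, and the network cancels nearly everything except the $e_i(s)$.

Next we show that the rate in Theorem~\ref{thm:main} is sharp, including the logarithm.

\begin{prop}\label{prop:sharp}
For every $\tau\ge0$ there is a bounded agent, with $N=1$ and $\Z=\R$, that satisfies B1 and has $J_n\ge n\gamma_\star+\frac12\sqrt{n\log n}$ for all large $n$.
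\end{prop}
\begin{proof}
Let $T=2+\tau$ and let $w$ be uniform on $\{-1,1\}$. The only measurement is $y(2)=w$. The only choices are $u(1)\in\{0,1\}$ and $u(T)\in\{-1,0,1\}$. Put $c=u(1)$ and $z=w+u(1)u(T)$, so that an agent must pay in advance to be able to act. Then $M=[-1,1]$ and $W(2)=\R$. Choosing $u(1)=0$ gives $f=0$ and $\mu=0$, so $\gamma_\star=0$.

Under a deterministic controller, the number $k$ of agents with $u(1)=1$ is a constant. Hence $J\ge k+\E(|S|-k)_+^2$, where $S=\sum_aw_a$. Suppose $k<\frac12\sqrt{n\log n}$. The Berry--Esseen theorem says that the distribution function of $S/\sqrt n$ is within $n^{-1/2}$ of the standard normal one. Therefore
\[
J\ \ge\ n\,\mathbb P\bigl(S/\sqrt n>\tfrac12\sqrt{\log n}+1\bigr)\ \ge\ n^{7/8-o(1)} .
\]
In either case $J\ge\frac12\sqrt{n\log n}$ for large $n$.
\end{proof}

\subsection{Deferrable load example}

Take the graph $1\to2$, with $\tau\ge1$, $T=\tau+1$, and $\Z=\R^T$. Agent 1 is a load. At time 1 it learns whether it has a job, which happens with probability $\frac12$. At each step it may serve the job or wait, and a job still waiting at time $T$ is served then. Service at time $t$ adds $1$ to $z_1(t)$ and costs $\omega(t-1)$, where $\omega>0$. Agent 2 is a free, noiseless actuator with $z_2(t)=u_2(t)\in\{-1,0,1\}$.

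Condition B1 holds and Remark~\ref{rem:full} applies. Since $f_2=0$ and a mixture of actuators can cancel any mean load, $\gamma_\star=\min f_1$. Serving at a time $t\le\tau$ gives $f_1=\frac14+\frac12\omega(t-1)$. Serving at time $\tau+1$ is perfectly predictable and gives $f_1=\frac12\omega\tau$. Thus
\[
\lim_{n\to\infty}J_n/n=\min\bigl\{\tfrac14,\ \tfrac12\omega\tau\bigr\}.
\]
When $\tau<1/(2\omega)$, a load should announce its job and then wait exactly $\tau$ steps, although waiting costs it money. If the loads serve at once, the cost per team is at least $\frac14$ whatever the actuators do. This exceeds the optimum by an unbounded factor as $\omega\to0$. When $\tau\ge1/(2\omega)$, the limit equals the value $\frac14$ that is achieved with no communication at all.

\section{Conclusion}\label{sec:conclusion}

For large balanced fleets with a quadratic coupling, optimal control with processing delays reduces to single-agent control, with no assumption of linear dynamics or Gaussian noise. Each agent trades its local cost against the part of its output that it cannot announce in time. The same formula is a lower bound for networks of every size and is exact for linear agents with a quadratic cost.

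Several questions remain. For nonlinear agents our optimality results are asymptotic, and the single-agent problems can themselves be hard to solve. Our proof of the lower bound uses the fact that all messages take equally long, so link-dependent delays may call for a different formula. It would also be useful to replace the reset in Theorem~\ref{thm:average} by a mixing condition, and to allow non-quadratic penalties on the summed output.

\appendix
\section*{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Two lemmas on local policies}

In this appendix we consider one agent and drop its index. The first lemma is classical. We include its proof for completeness.

\begin{lem}\label{lem:filter}
For $0\le s\le T+1$ there is a Borel kernel $\kappa_s$ such that, under every local policy, the conditional law of $w$ given $y(1{:}s)$ is $\kappa_s(\,\cdot\mid y(1{:}s),u(1{:}s-1))$.
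\end{lem}
\begin{proof}
A Borel kernel on a product of standard Borel spaces can be disintegrated with respect to one coordinate, jointly measurably in that coordinate and the parameter~\cite[Cor.~7.27.1]{BS}. Let $\kappa_0$ be the law of $w$. Given $\kappa_{s-1}$, take its image under $w\mapsto(w,h_s(w,u(1{:}s-1)))$, with $h_{T+1}(w,u)=w$. Disintegrate with respect to the second coordinate to obtain $\kappa_s$. Under a local policy, $u(1{:}s-1)$ is a function of $y(1{:}s-1)$. The image measure is therefore the conditional law of $(w,y(s))$ given $y(1{:}s-1)$, and the claim follows by induction.
\end{proof}

The second lemma says that authority, which we defined through means, also governs conditional means.

\begin{lem}\label{lem:authority}
If the local policies $\pi,\pi'$ agree before $r$ and $s\le\min\{r,T+1\}$, then both produce the same $y(1{:}s)$, and $\E[z^\pi-z^{\pi'}\mid y(1{:}s)]\in V(r)$.
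\end{lem}
\begin{proof}
If $r>T$ the policies coincide, so let $r\le T$. The measurements $y(1{:}r)$ depend only on $w$ and on inputs before $r$, which proves the first claim. Let $E$ be an event determined by $y(1{:}s)$. Let $\pi''$ follow $\pi$ before time $r$, and from then on follow $\pi'$ on $E$ and $\pi$ off $E$. On each sample path its inputs are those of $\pi$ or those of $\pi'$, so it is admissible. Hence
\[
\E\bigl[\mathbf 1_E(z^\pi-z^{\pi'})\bigr]=\mu(\pi)-\mu(\pi'')\in V(r).
\]
Since $E$ is arbitrary, the projection of the conditional mean onto $V(r)^\perp$ vanishes.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:identity}}\label{app:lower}

Fix a deterministic admissible controller. For $0\le s\le T+1$, define
\[
\F^i_s=\sigma\bigl(w_{-i},\,y_i(1{:}s)\bigr),\qquad \G_s=\sigma\bigl(y_j(1{:}s):j\in[N]\bigr).
\]
From $w_{-i}$ and $y_i(1{:}s-1)$, equations~\eqref{agent}--\eqref{Kform} recursively determine all inputs up to time $s-1$, and then $y_j(s)$ for $j\ne i$. Consequently,
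\begin{equation}\label{nest}
\G_{s-1}\vee\sigma(y_j(s))\subseteq\F^i_{s-1}\ \text{ for }j\ne i,\qquad\text{and}\qquad \G_{s-1}\subseteq\F^i_{s-1}.
\end{equation}
The same recursion defines the induced policy $\pi^i$, jointly measurably in $w_{-i}$. By independence and Fubini's theorem, $\pi^i$ is admissible for almost every $w_{-i}$. For the same reason, conditioning on $\F^i_s$ amounts to freezing $w_{-i}$ and conditioning on $y_i(1{:}s)$. In particular, the kernel $\kappa_s$ of Lemma~\ref{lem:filter} gives the conditional law of $w_i$ given $\F^i_s$, and the forecast under $\pi^i$ is $\hat z_i(s)=\E[z_i\mid\F^i_s]$.

This forecast depends on the whole future of the other agents' noise. The key step is that the dependence disappears modulo authority.

\begin{lem}\label{lem:key}
Let $s\in[T+1]$ and let $Q_{i,s}$ be the projection onto $V_i(s+\tau)^\perp$. Then $Q_{i,s}\hat z_i(s-1)$ is $\G_{s-1}$-measurable, and $Q_{i,s}\hat z_i(s)$ is $\G_{s-1}\vee\sigma(y_i(s))$-measurable.
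\end{lem}
\begin{proof}
Let $\pi'$ follow $\pi^i$ before time $s+\tau$ and apply fixed inputs, chosen independently of $w_{-i}$, from then on. This policy is admissible whenever $\pi^i$ is, and $z_i^{\pi'}$ is square-integrable by Assumption~\ref{ass:moments}.

Put $\eta=(y_j(1{:}s-1))_{j\neq i}$. For $t<s+\tau$, the rule~\eqref{Kform} expresses $u_i(t)$ as a fixed function of $y_i(1{:}t)$ and $\eta$. It follows that $z_i^{\pi'}=\Psi(w_i,\eta)$ for a fixed Borel map $\Psi$. Let $s'\in\{s-1,s\}$. By~\eqref{nest}, $\eta$ is $\F^i_{s'}$-measurable. Lemma~\ref{lem:authority} with $r=s+\tau$, followed by Lemma~\ref{lem:filter}, gives
\[
Q_{i,s}\hat z_i(s')=Q_{i,s}\E[\Psi(w_i,\eta)\mid\F^i_{s'}]
=Q_{i,s}\int\Psi(w,\eta)\,\kappa_{s'}\bigl(\mathrm dw\mid y_i(1{:}s'),u_i(1{:}s'-1)\bigr).
\]
Both $\eta$ and $u_i(1{:}s'-1)$ are $\G_{s-1}$-measurable, which proves the lemma.
\end{proof}

Since $V_i(s+\tau)\subseteq W_i(s)$, we have $P_{i,s}=P_{i,s}Q_{i,s}$. So $e_i(s)=P_{i,s}(\hat z_i(s)-\hat z_i(s-1))$ satisfies
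\begin{equation}\label{eprops}
e_i(s)\text{ is }\G_{s-1}\vee\sigma(y_i(s))\text{-measurable},\qquad \E[e_i(s)\mid\F^i_{s-1}]=0 .
\end{equation}
If $s'\le s$ and $(j,s')\ne(i,s)$, then $e_j(s')$ is $\F^i_{s-1}$-measurable by~\eqref{nest} and~\eqref{eprops}. Hence the $e_i(s)$ are centered and mutually orthogonal.

We now compute $\E\ip{z_j}{e_i(s)}$. There are three cases.
\begin{enumerate}
\item If $j=i$, then $e_i(s)$ is $\F^i_s$-measurable and orthogonal to $\hat z_i(s-1)$. Thus
\[
\E\ip{z_i}{e_i(s)}=\E\ip{\hat z_i(s)-\hat z_i(s-1)}{e_i(s)}=\norm{e_i(s)}_2^2 .
\]
\item If $j\notin\underline i$, then $z_j$ depends only on the noises of $j$ and its ancestors, and $i$ is not among them. So $z_j$ is $\F^i_{s-1}$-measurable and the inner product is zero.
\item If $i\to j$, then $e_i(s)$ is $\F^j_{s-1}$-measurable by~\eqref{nest} and~\eqref{eprops}. Its values are orthogonal to $V_j(s+\tau)\subseteq W_i(s)$. Therefore
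\[
\E\ip{z_j}{e_i(s)}=\E\ip{\hat z_j(s-1)}{e_i(s)}=\E\ip{Q_{j,s}\hat z_j(s-1)}{e_i(s)}=0 .
\]
The last step holds because $Q_{j,s}\hat z_j(s-1)$ is measurable with respect to $\G_{s-1}\subseteq\F^i_{s-1}$, by Lemma~\ref{lem:key}.
\end{enumerate}
Summing over $j$ gives $\E\ip{z}{e_i(s)}=\norm{e_i(s)}_2^2$. So $z-\sum_{i,s}e_i(s)$ is orthogonal to every $e_i(s)$, and
\[
\E\norm z^2=\norm{\E z}^2+\sum_{i,s}\norm{e_i(s)}_2^2+J_{\rm net}.
\]
Adding the local costs yields $J(\K)=\sum_i\E f_i(\pi^i)+\norm{\E z}^2+J_{\rm net}$. Now substitute
\[
\norm{\E z}^2=\norm{\E z-\lambda}^2+2\ip\lambda{\E z}-\norm\lambda^2,\qquad \E z=\sum_i\E\mu_i(\pi^i)
\]
to obtain Theorem~\ref{thm:identity}. Theorem~\ref{thm:lower} follows, since it is trivial when $\gamma(\lambda)=-\infty$. It extends to randomized controllers by conditioning on the seed. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

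Under a local policy, $y_i(1{:}s)$ and $\xi_i(1{:}s)$ determine each other, by induction on $s$. The inputs before time $s$ are functions of $y_i(1{:}s-1)$, so $D_i(s)-\Delta_i(s)\in V_i(s)$. Hence
\[
\norm{P_{i,s}D_i(s)}\ge\dist\bigl(\Delta_i(s),V_i(s)+W_i(s)\bigr).
\]
Also, $\ip{\lambda_\star}{\mu_i(\pi)}=\ip{\lambda_\star}{\E\zeta_i}$, and these numbers sum to $\norm{\lambda_\star}^2$. So the left side of~\eqref{lincost} is at least the right side. By Theorem~\ref{thm:lower}, it remains to find a controller whose cost is the right side.

The finite-dimensional space $V_i(s)+W_i(s)$ is the sum of the ranges of $B_j(t)$ over the pairs with $j=i$ and $t\ge s$, or with $i\to j$ and $t\ge s+\tau$. For these pairs, least squares gives linear maps $F^{i,s}_{j,t}$ such that $I+\sum_{j,t}B_j(t)F^{i,s}_{j,t}$ is the projection $\Pi_{i,s}$ onto $(V_i(s)+W_i(s))^\perp$. Choose $\bar u$ so that $\sum_i\E\zeta_i+\sum_{j,t}B_j(t)\bar u_j(t)=\lambda_\star$.

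Agent $i$ can compute $\xi_i(1{:}s)$, and hence $\Delta_i(s)$, from its information at time $s$. By transitivity, each descendant has that information at time $s+\tau$. Thus~\eqref{linK} has the form~\eqref{Kform}, and its inputs are square-integrable. It produces $z=\lambda_\star+\sum_{i,s}\Pi_{i,s}\Delta_i(s)$. The terms of the sum are martingale differences in $s$ and are independent across $i$. They are therefore centered and orthogonal, and the cost is the right side of~\eqref{lincost}. \qed

\subsection{Proof of Theorem~\ref{thm:agent}}\label{app:agent}

Each agent ends up following one of finitely many local policies, selected independently of its own noise. The controller is therefore admissible.

\paragraph{Choice of levers.} Let $\tilde f$ be defined like $f$, with $\tilde P_{i,s}$ in place of $P_{i,s}$. Since $\Z$ is separable, there is a countable family of levers whose directions span a dense subspace of each $V_j(s+\tau)$. By dominated convergence, a finite subfamily achieves $\tilde f(\theta)\le f(\theta)+\delta/2$. In case (ii), finitely many levers span these spaces exactly. Then $\tilde f=f$, and the levers, $\alpha_{i,\ell}$, $\theta'$, and $\varepsilon$ can all be chosen without reference to $\theta$.

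The constants implied by $O(\cdot)$ below do not depend on $n$ or $k$. In case (ii) they do not depend on $\theta$ either, because the agents and the size of the support of $\theta$ are bounded.

\paragraph{Mean.} The probability~\eqref{coin} lies in $[0,1]$ and has mean $\frac12$. The mean output of the reserve is thus $\rho\mu(\theta_{\rm res})$. The expected number of other teams that use a given profile is its weight in~\eqref{weights}. Hence
\[
A\,\E z=\rho A\mu(\theta_{\rm res})+(n-\rho-\rho/\varepsilon)A\mu(\theta)+(\rho/\varepsilon)A\mu(\theta')=0 .
\]

\paragraph{Variance.} Let $\mathcal R$ be generated by the noises of the regular agents and the indicators $\chi_{ab}$. There are $O(k)$ reserve and leftover teams. Given $\mathcal R$, they are independent, and their expected costs and second moments are $O(1)$. Their total expected cost is therefore $O(k)$, and
\begin{equation}\label{varsplit}
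\Var z=\Var\E[z\mid\mathcal R]+O(k).
\end{equation}
From now on $a$ ranges over regular agents, and $b\sim\ell$ ranges over the $2k$ listeners of lever $\ell$. By~\eqref{coin},
\[
\E[z\mid\mathcal R]-\E z=\sum_a(z_a-\E z_a)+\sum_\ell\frac{d_\ell}{2k}\sum_{b\sim\ell}\bigl(\sat(S_b)-\E\sat(S_b)\bigr)=X_1+X_2+X_3 ,
\]
where
\begin{align*}
X_1&=\sum_a\Bigl(z_a-\E z_a+\sum_\ell v_{a,\ell}\,d_\ell\Bigr),\\
X_2&=\sum_\ell\frac{d_\ell}{2k}\sum_{b\sim\ell}\sum_a\Bigl(\frac{\chi_{ab}}p-1\Bigr)v_{a,\ell},\\
X_3&=\sum_\ell\frac{d_\ell}{2k}\sum_{b\sim\ell}\bigl(\sat(S_b)-S_b-\E\sat(S_b)\bigr).
\end{align*}
By~\eqref{alpha}, a copy $a$ of node $i$ contributes $\sum_{s=1}^{T+1}\tilde P_{i,s}D_a(s)$ to $X_1$. These terms are orthogonal over $a$ and $s$. Using~\eqref{weights} and $\tilde f\ge0$, we obtain
\[
\sum_a\E c_a+\norm{X_1}_2^2\le n\tilde f(\theta)+(\rho/\varepsilon)\tilde f(\theta')=n\tilde f(\theta)+O(k).
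\]
Given the noises, $X_2$ has mean zero, so it is orthogonal to $X_1$. For fixed $\ell$, the $O(nk)$ summands in $X_2$ are orthogonal, so $\norm{X_2}_2^2=O(n/k)$. Since $\E S_b=0$, each summand of $X_3$ is the centered version of $\sat(S_b)-S_b$. Thus $\norm{X_3}_2=O(\epsilon_n)$, where
\[
\epsilon_n=\max_b\ \bigl\lVert(|S_b|-k/2)_+\bigr\rVert_2 .
\]
Combining these bounds with~\eqref{varsplit} and $\norm{X_1+X_2}_2=O(\sqrt n)$ gives
\begin{equation}\label{total}
\sum_{\text{all agents}}\E c_a+\Var z\le n\tilde f(\theta)+O\bigl(k+n/k+\sqrt n\,\epsilon_n+\epsilon_n^2\bigr).
\end{equation}

\paragraph{Saturation.} Let $S$ be a sum of at most $nN$ independent centered variables bounded by $B\ge1$ in absolute value, and put $\sigma^2=nNB^2$. Hoeffding's inequality~\cite{Hoeffding} states that $\mathbb P(|S|>x)\le2e^{-x^2/2\sigma^2}$ for $x\ge0$. It follows that
\begin{equation}\label{tail}
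\E(|S|-k/2)_+^2=\int_0^\infty2x\,\mathbb P(|S|>k/2+x)\,\mathrm dx\le4\sigma^2e^{-k^2/8\sigma^2}.
\end{equation}
Each $S_b$ is a sum of at most $nN$ independent centered variables $\chi_{ab}v_{a,\ell}/p$. In case (ii) they are bounded by some $B$ that does not depend on $\theta$. Taking $k=\lceil\sigma\sqrt{8\log n}\,\rceil$ gives $\epsilon_n^2\le4NB^2$, and~\eqref{total} proves (ii).

In case (i), the summands are square-integrable, and their laws belong to a finite set that does not depend on $n$. Fix $\epsilon>0$. By truncating and centering, write each summand as a bounded centered part plus a centered remainder of variance at most $\epsilon^2$. The remainders sum to a variable of norm at most $\epsilon\sqrt{nN}$. For the bounded parts and $k=\lceil n^{3/4}\rceil$, the right side of~\eqref{tail} tends to zero. So $\epsilon_n\le\epsilon\sqrt{nN}+o(1)$ for every $\epsilon>0$, that is, $\epsilon_n=o(\sqrt n)$. The error term in~\eqref{total} is then $o(n)$, which proves (i). \qed

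\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $x\in M$, let $\varphi(x)=\inf\{f(\theta):\mu(\theta)=x\}$. This function is finite, nonnegative, and convex. Assumption~\ref{ass:balance} gives $0\in M$. Averaging~\eqref{gammai} over a mixture with $\mu(\theta)=0$ shows that $\gamma(\lambda)\le\varphi(0)$ for all $\lambda$.

Under B1, $\varphi$ has a subgradient $-2\lambda_\star$ at $0$, because a proper convex function on a Euclidean space is subdifferentiable on the relative interior of its domain~\cite[Thm.~23.4]{Rock}. Then $f(\pi)+2\ip{\lambda_\star}{\mu(\pi)}\ge\varphi(0)$ for every profile, so $\gamma(\lambda_\star)=\varphi(0)$. Under B2, mixing $\pi$ and $\pi'$ equally gives $\varphi(0)\le f(\pi)$ for every profile, so the same conclusion holds with $\lambda_\star=0$. This proves that the maximum in~\eqref{limit} is attained and equals the infimum.

In the $n$-fold network, the descendants of a copy of $i$, including itself, are exactly the copies of the nodes in $\underline i$. Each copy therefore has the same $W_i(s)$ and $\gamma_i$ as the original agent. Theorem~\ref{thm:lower} gives $J_n\ge n\gamma_\star-\norm{\lambda_\star}^2$.

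Each of B1 and B2 implies~\eqref{reversible} for $A=I$. The controller of Theorem~\ref{thm:agent} then has $\E z=0$, so its cost is $\sum_a\E c_a+\Var z$. Part (i) gives $\limsup_nJ_n/n\le f(\theta)$ whenever $\mu(\theta)=0$, and~\eqref{limit} follows.

Finally, suppose the agents are bounded and $\dim\Z<\infty$. By Carath\'eodory's theorem, every pair $(\mu(\theta),f(\theta))\in\Z\times\R$ is realized by a mixture of at most $\dim\Z+2$ profiles. Part (ii) gives $J_n\le nf(\theta)+C\sqrt{n\log n}$ for $n\ge n_0$, uniformly over $\theta$ with $\mu(\theta)=0$. Take the infimum over $\theta$, and enlarge $C$ to cover $2\le n<n_0$. \qed

\subsection{Proof of Theorem~\ref{thm:average}}\label{app:average}

Write $T'=T+R$ and $T_0'=T_0+R$.

\paragraph{Bounded prices.} Choose $\varrho>0$ so that $A_{T_0}M_{T_0}/T_0'$ contains the ball of radius $3\varrho$ about $0$. Given a profile for the $T_0$-episode, repeat it $\lfloor T/T_0'\rfloor$ times, resets included, and apply fixed inputs for the remaining free steps. This is a profile for the $T$-episode. Its time-averaged mean output differs from the original one by $O(1/T)$, uniformly over profiles. So there is $T_1$ such that, for $T\ge T_1$, the support function of the convex set $A_TM_T/T'$ is at least $2\varrho$ in every unit direction. This set then contains the closed ball of radius $\varrho$.

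Since $f_i\le\E c_i+\Var z_i$, there is a constant $C$ with $f_T\le CT'$ for all $T$. The convex function
\[
x\mapsto\inf\{f_T(\theta)/T':\ A_T\mu_T(\theta)/T'=x\}
\]
takes values in $[0,C]$ on the ball. It therefore has a subgradient $-2\lambda_T$ at $0$, and $|\lambda_T|\le C/(2\varrho)$. For the constant price $\lambda=(\lambda_T,\dots,\lambda_T)$, the $T$-episode has $\gamma(\lambda)\ge T'\bar\gamma_T$ and $\norm\lambda^2\le T'C^2/(4\varrho^2)$.

\paragraph{Lower bound.} Run any controller for $T$ steps and then reset all agents. The reset adds $O(n^2)$ to the cost, uniformly in $T$. By Theorem~\ref{thm:lower}, the expected cost of the first $T$ steps is at least
\[
nT'\bar\gamma_T-T'C^2/(4\varrho^2)-O(n^2).
\]
Dividing by $T$ and letting $T\to\infty$ gives $\bar J_n\ge n\limsup_T\bar\gamma_T-C^2/(4\varrho^2)$.

\paragraph{Upper bound.} Fix $T\ge T_1$, $\delta>0$, and a mixture with $A_T\mu_T(\theta)=0$. Condition~\eqref{reversible} holds for $A=A_T$. Form $T'$ cohorts of $m=\lfloor n/T'\rfloor$ teams, with no communication between cohorts. Cohort $l\in[T']$ applies fixed inputs before time $l$ and then resets. From time $l+R$ on, it runs $T$-episodes back to back, using the controller of Theorem~\ref{thm:agent}(i) with fresh randomization each time.

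After a reset, the states in a cohort are independent with laws $\nu_i$, so all episodes have the same law. Let $z\in(\R^q)^{T'}$ be the output of one cohort over one episode. At each time $t\ge T'+R$, the cohorts are independent and occupy the $T'$ different phases of an episode. Their total output thus has mean $A_T\E z=0$ and variance $\Var z$. Their total expected local cost equals that of one cohort over one episode. For large $n$, these costs add up to at most $m(f_T(\theta)+\delta)$ per step.

The fewer than $T'$ remaining teams apply fixed inputs. They change the output by $O(1)$ and the cost per step by $O(\sqrt n)$. Taking the infimum over $\theta$ and $\delta$ gives $\limsup_n\bar J_n/n\le\bar\gamma_T$. Altogether,
\[
\limsup_{T\to\infty}\bar\gamma_T\le\liminf_{n\to\infty}\frac{\bar J_n}n\le\limsup_{n\to\infty}\frac{\bar J_n}n\le\inf_{T\ge T_1}\bar\gamma_T\le\liminf_{T\to\infty}\bar\gamma_T ,
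\]
so all of these quantities are equal. \qed

\end{document}
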